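# Delta Variational Inference Is Either Convex or NP-Hard, with Applications to Stochastic Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delta variational Bayesian inference (VBI) is treated as a nonconvex problem, and the stochastic quasi-Newton methods applied to it are only known to approach stationary points. This paper determines when it can be solved globally. For likelihoods with positive curvature, we prove a dichotomy. Either the objective becomes convex on every dataset once the covariance is eliminated, or it is NP-hard to minimize even with an error proportional to the dimension. Bayesian logistic regression is convex, and it lies exactly on the boundary. It becomes NP-hard with a third class, the probit link, a diagonal covariance, or a likelihood raised to any power below one. As a consequence of convexity, a stochastic damped and regularized L-BFGS method reaches the global solution of the logistic problem at rate $O(1/k)$, for any batch size and memory size. We also bound the distance from this solution to the true posterior, without distributional assumptions on the data.

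## I. Introduction

Stochastic quasi-Newton methods have been extended to ill-conditioned problems by regularization [2] and to nonconvex problems by damping [3]. Chen, Wu, Chan and Lam [1] have combined the two devices in the Sd-REG-LBFGS method. Their main nonconvex application is delta VBI [4], [5], and in particular Bayesian logistic regression. Their theorem bounds the average squared gradient norm. It does not say whether a stationary point solves the variational problem, or whether that solution describes the posterior.

Convexity is known for several other variational schemes. For log-concave likelihoods, [6] has shown that the exact Gaussian Kullback–Leibler (KL) objective is convex in the mean and the Cholesky factor. The work closest in spirit to ours is [7], which has characterized the convexity of a relaxation based on Gaussian lower bounds. In [8], the exact logistic objective is shown to be nonconvex in the expectation parameters. These results do not cover the delta objective, which replaces an expectation by a Taylor polynomial. The resulting log-determinant term appears, with the opposite sign, in Jeffreys-penalized regression [9].

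Regarding accuracy, let $d$ be the dimension and $N$ the sample size. For exact Gaussian VBI, [10] has bounded the standardized error of the mean by order $d^3/N^{3/2}$. In [11], a skew correction of the Laplace approximation is analyzed. Both require $d^2\ll N$. The expansions of [12] pass this barrier, assuming bounded operator norms for the higher derivatives of the normalized log posterior.

To our knowledge, the global complexity of delta VBI has not been determined. Our contributions are the following.

- **Hidden convexity:** We give a curvature condition under which delta VBI reduces to a strongly convex problem for all data and all Gaussian priors (Theorem 1). It is necessary and sufficient for scalar and multinomial likelihoods. Logistic regression satisfies it with equality.
- **Hardness:** A single nonconvex instance of a model makes that model NP-hard, even under the standard normal prior (Theorem 2).
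- **Convergence analysis:** For logistic regression, a version of Sd-REG-LBFGS attains an expected global optimality gap $\epsilon$ in $O(1/\epsilon)$ iterations (Theorem 3). The bound in [1] is $O(\epsilon^{-1/(1-\upsilon)})$, with $1/2<\upsilon<1$, for stationarity alone.
- **Accuracy:** The error of the logistic solution is bounded in terms of two numbers computed from the solution itself (Theorem 4).

Section II formulates the problem and Section III proves the dichotomy. Section IV treats the algorithm, Section V the accuracy of its limit, and Section VI concludes.

*Mathematical Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|u\|_H^2=u^THu$. The positive part of a symmetric matrix $X$ is $X_+$. The positive constants $c,C$ may change from line to line.

## II. Problem Formulation

A *model* is a set of losses $\ell:\mathbb R^r\to\mathbb R$, one negative log-likelihood for each possible response. The following is assumed throughout.

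*Assumption 1.* Every loss is $C^4$ and has a positive definite Hessian. At least one loss $\ell_0$ satisfies $\nabla\ell_0(0)\ne0$.

An *instance* consists of losses $\ell_1,\dots,\ell_N$ from the model, feature matrices $A_i\in\mathbb R^{r\times d}$, and a prior $\mathcal N(\theta_0,\Lambda^{-1})$ with $\Lambda\succ0$. The posterior is $\pi\propto e^{-V}$, where

$$V(\theta)=\sum_{i=1}^N\ell_i(A_i\theta)+\tfrac12\|\theta-\theta_0\|_\Lambda^2,\qquad H(\theta):=\nabla^2V(\theta).$$

Delta VBI [5], [1, Sec. IV-B] selects the Gaussian $\mathcal N(\mu,R^{-1})$ that minimizes

$$\mathcal L(\mu,R)=V(\mu)+\tfrac12\left[\operatorname{Tr}(H(\mu)R^{-1})+\log\det R-d\right].\tag{1}$$

Our main example is the multinomial model with $K$ classes and $n$ trials,

$$\ell_z(t)=n\log\Big(1+\sum_{j=1}^{K-1}e^{t_j}\Big)-z^Tt,\tag{2}$$

where $z$ is the vector of counts. Logistic regression is the case $K=2$, $n=1$. We then write $A_i=a_i^T$ and

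$$w(t):=\ell_z''(t)=(2+e^t+e^{-t})^{-1}.$$

Raising the logistic likelihood to a power $\alpha>0$ gives (2) with $K=2$, $n=\alpha$ and $z\in\{0,\alpha\}$.

The function $\mathcal L$ is nonconvex even for logistic regression. For $d=N=1$, $a_1=3$ and $\Lambda=R=1$, its second derivative in $\mu$ at zero is $1+9/4-81/16<0$.

For fixed $\mu$, we have $\nabla_R\mathcal L=\frac12R^{-1}(R-H(\mu))R^{-1}$, and the minimum is attained at $R=H(\mu)$. Its value is

$$\Phi(\mu)=V(\mu)+\tfrac12\log\det H(\mu).\tag{3}$$

Thus $\nabla\Phi(\mu)=\nabla_\mu\mathcal L(\mu,H(\mu))$. The stationary points of $\mathcal L$ are exactly the pairs $(\mu,H(\mu))$ with $\nabla\Phi(\mu)=0$.

## III. The Dichotomy

### A. A Curvature Criterion

For a loss $\ell$ and $t,u\in\mathbb R^r$, let $W,\dot W,\ddot W$ be the value and first two derivatives of $s\mapsto\nabla^2\ell(t+su)$ at $s=0$. Define

$$\mathcal C(t,u)=W^{-1/2}\big(\dot WW^{-1}\dot W-\ddot W\big)W^{-1/2}.$$

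Up to sign and normalization, this is the Hessian curvature tensor of [13].

*Lemma 1.* Fix $\mu,u\in\mathbb R^d$ and put $u_i=A_iu$. Let $W_i,\dot W_i,\mathcal C_i$ be the above matrices for $\ell_i$ at $(A_i\mu,u_i)$. Stack the $A_i$ into $\mathbf A$, let $\mathbf W=\operatorname{diag}(W_i)$, and set

$$P=\mathbf W^{1/2}\mathbf AH(\mu)^{-1}\mathbf A^T\mathbf W^{1/2},\qquad D=\operatorname{diag}\big(W_i^{-1/2}\dot W_iW_i^{-1/2}\big).$$

Then $0\preceq P\preceq I$. With $P_{ii}$ denoting the diagonal blocks of $P$,

$$u^T\nabla^2\Phi(\mu)u=u^T\Lambda u+\sum_i\Big[u_i^TW_iu_i-\tfrac12\operatorname{Tr}(P_{ii}\mathcal C_i)\Big]+\tfrac12\operatorname{Tr}\big(PD(I-P)D\big).\tag{4}$$

*Proof.* The bounds on $P$ follow from $H=\Lambda+\mathbf A^T\mathbf W\mathbf A$. Along $\mu+su$, the second derivative of $\log\det H$ is

$$\operatorname{Tr}(H^{-1}\ddot H)-\operatorname{Tr}(H^{-1}\dot HH^{-1}\dot H).$$

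The first trace equals $\operatorname{Tr}(PD^2)-\sum_i\operatorname{Tr}(P_{ii}\mathcal C_i)$, and the second equals $\operatorname{Tr}(PDPD)$. Substituting into the second derivative of (3) gives (4). ∎

**Theorem 1.**

(a) Suppose that $\operatorname{Tr}\big(\mathcal C(t,u)_+\big)\le2u^T\nabla^2\ell(t)u$ for all losses of the model and all $t,u$. Then $\nabla^2\Phi\succeq\Lambda$ on every instance. In particular, $\mathcal L$ has exactly one stationary point $(\hat\mu,\hat H)$, where $\hat H=H(\hat\mu)$, and it is the global minimizer.

(b) Suppose that $\operatorname{Tr}\mathcal C(t,u)>2u^T\nabla^2\ell(t)u$ for some loss and some $t,u$. Then $\Phi$ is nonconvex on an instance with one observation.

*Proof.* The last term of (4) is nonnegative, since $P$ and $D(I-P)D$ are positive semidefinite. Since $0\preceq P_{ii}\preceq I$, we have $\operatorname{Tr}(P_{ii}\mathcal C_i)\le\operatorname{Tr}((\mathcal C_i)_+)$. Every bracket in (4) is therefore nonnegative, which proves (a).

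For (b), take $A_1=I$, $\mu=t$ and $\Lambda=\lambda I$. As $\lambda\to0$ we have $P\to I$, so (4) tends to $u^TWu-\frac12\operatorname{Tr}\mathcal C<0$. ∎

*Remark.* For scalar losses, $\mathcal C=-(\log\ell'')''u^2$, and the two cases are exhaustive. Hence $\Phi$ is convex on every instance if and only if

$$\ell+\tfrac12\log\ell''\quad\text{is convex for every loss }\ell.\tag{5}$$

For the logistic loss, this function equals $(\frac12-z)t$. It is affine, so the criterion holds with equality.

The next lemma is the known constant-curvature property of the multinomial family [13]. We include a proof.

*Lemma 2.* For the loss (2), put $\tilde u=W^{1/2}u$. Then

$$\mathcal C=\big(\|\tilde u\|^2I+\tilde u\tilde u^T\big)/n\succeq0,\qquad \operatorname{Tr}\mathcal C=(K/n)\,u^TWu.$$

*Proof.* Up to an affine term, $\ell_z(t+\cdot)/n$ is the cumulant generating function of a random vector $X$ with support $\{0,e_1,\dots,e_{K-1}\}$. Let $U,Y,Y'$ be the centered versions of $u^TX$, $y^TX$, $y'^TX$. Then

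$$y^TWy'=n\mathbb E[YY'],\qquad y^T\dot Wy'=n\mathbb E[UYY'],$$

$$y^T\ddot Wy=n\big(\mathbb E[U^2Y^2]-\mathbb EU^2\,\mathbb EY^2-2(\mathbb E[UY])^2\big).$$

As $y'$ varies, $Y'$ runs through all centered functions of $X$. Therefore

$$y^T\dot WW^{-1}\dot Wy=\max_{y'\ne0}\frac{(y^T\dot Wy')^2}{y'^TWy'}=n\operatorname{Var}(UY).$$

Subtracting $y^T\ddot Wy$ leaves $n\big(\mathbb EU^2\,\mathbb EY^2+(\mathbb E[UY])^2\big)$, which is the stated formula. ∎

### B. Hardness of Every Nonconvex Model

We use the following result [14]. There is $\zeta_0>0$ such that it is NP-hard to estimate the maximum cut of a 3-regular graph on $\nu$ vertices within $\zeta_0\nu$.

**Theorem 2.** Suppose that $\Phi$ is nonconvex on at least one instance of a model. Then there is $c>0$ such that it is NP-hard to find $\mu$ with

$$\Phi(\mu)\le\min\Phi+cd.$$

This holds for instances with rational features, $N=O(d)$, and prior $\mathcal N(0,I)$.

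*Proof.* We turn the nonconvex instance into a two-state variable, and place a copy at each vertex of a graph. Constants $C$ depend only on the given instance. Note that an invertible linear change of variables alters $\Phi$ only by an additive constant.

*Step 1: two minimizers.* We may assume $\Lambda=I$ in the given instance. We may also assume $\theta_0=0$, because the prior mean contributes an affine term. A negative Hessian eigenvalue persists under small perturbations, so we may take the features to be rational.

Call the resulting objective $\phi:\mathbb R^q\to\mathbb R$. Convex losses have affine minorants and $\log\det H\ge0$, so $\phi(x)\ge\|x\|^2/4-C$.

We claim that $\phi(x)+b^Tx$ has more than one minimizer for some $b$. By Danskin's theorem, the subdifferential $\partial\phi^*(y)$ of the convex conjugate is the convex hull of the maximizers of $y^Tx-\phi(x)$. Every $x$ belongs to some $\partial\phi^*(y)$, since the finite convex function $\phi^{**}$ has a subgradient $y$ at $x$. If the maximizer were always unique, $\phi$ would thus have a supporting affine function at every point. It would then be convex, a contradiction.

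Fix such a $b$ and put $\psi(x)=\phi(x)+b^Tx-\phi_*$, where $\phi_*$ is chosen so that $\min\psi=0$. The zero set of $\psi$ is compact. Some coordinate, say $x^{(1)}$, is nonconstant on it. Let its extreme values there be $\bar x\pm\omega$, attained at $x^\pm$. Define

$$\varsigma(x)=(x^{(1)}-\bar x)/\omega,\qquad h(x)=\max\{|\varsigma(x)|-1,0\}.$$

The function $h$ vanishes wherever $\psi$ does, and $\psi$ grows at least quadratically. With $\zeta=\zeta_0/3$, compactness gives a constant $C_\zeta$ such that

$$h+h^2\le\zeta+C_\zeta\psi,\qquad \|x\|\le C(1+\psi(x)).\tag{6}$$

*Step 2: producing the linear term from data.* Let $\varepsilon\in(0,1/14)$ be a small rational constant. By Assumption 1, there is a rational matrix $F$ with

$$\|F^T\nabla\ell_0(0)-b+6\varepsilon\bar xe_1\|\le\varepsilon^2.$$

Add $n_0$ observations with loss $\ell_0$ and feature matrix $F/n_0$, and call the new objective $\phi_0$. Convexity of $\ell_0$ and monotonicity of $\log\det$ give

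$$\phi_0(x)-n_0\ell_0(0)\ge\phi(x)+\nabla\ell_0(0)^TFx.$$

For each fixed $x$, the difference between the two sides tends to zero as $n_0\to\infty$. Put

$$\psi_0(x)=\phi_0(x)-n_0\ell_0(0)+6\varepsilon\bar xx^{(1)}-\phi_*.$$

For a sufficiently large constant $n_0$, we obtain

$$\psi_0(x)\ge\psi(x)-\varepsilon^2\|x\|\ \text{ for all }x,\qquad\psi_0(x^\pm)\le C\varepsilon^2.\tag{7}$$

*Step 3: coupling the copies.* Let $J$ be the adjacency matrix of a 3-regular graph on $\nu$ vertices, and put $\mathbf J=J\otimes e_1e_1^T$. Write $\mu=(x_1,\dots,x_\nu)\in\mathbb R^{q\nu}$. Give each block a copy of the observations from Step 2. Use the centered prior with precision $G^2$, where $G=I+\varepsilon\mathbf J$.

The Hessian of the negative log posterior is $H_0+2\varepsilon\mathbf J+\varepsilon^2\mathbf J^2$, where $H_0\succeq I$ is the block diagonal Hessian of the uncoupled copies. Consider

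$$Z=H_0^{-1/2}(2\varepsilon\mathbf J+\varepsilon^2\mathbf J^2)H_0^{-1/2}.$$

This matrix has rank at most $\nu$ and norm at most $7\varepsilon<1/2$. The diagonal blocks of $\mathbf J$ vanish, so $\operatorname{Tr}(H_0^{-1}\mathbf J)=0$ and $|\operatorname{Tr}Z|\le C\varepsilon^2\nu$. Hence $|\log\det(I+Z)|\le C\varepsilon^2\nu$, uniformly in $\mu$.

Write $\varsigma_j=\varsigma(x_j)$, and let $\mathcal E(\varsigma)=\sum_{\{j,k\}}\varsigma_j\varsigma_k$, summed over the edges. By 3-regularity,

$$\varepsilon\mu^T\mathbf J\mu=2\varepsilon\omega^2\mathcal E(\varsigma)+6\varepsilon\bar x\sum_jx_j^{(1)}+\text{const}.$$

After dropping a constant, the objective is therefore

$$\Phi(\mu)=\sum_j\psi_0(x_j)+2\varepsilon\omega^2\mathcal E(\varsigma)+\tfrac12\varepsilon^2\|\mathbf J\mu\|^2+O(\varepsilon^2\nu).\tag{8}$$

*Step 4: recovering the cut.* Since $\mathcal E$ is multilinear, its minimum $\mathcal E^*$ on $[-1,1]^\nu$ is attained at a sign vector. Thus $\mathcal E^*=3\nu/2-2\,\mathrm{maxcut}$. Choosing each $x_j\in\{x^+,x^-\}$ according to these signs gives

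$$\min\Phi\le2\varepsilon\omega^2\mathcal E^*+C\varepsilon^2\nu.\tag{9}$$

For arbitrary $\mu$, let $\bar\varsigma$ be $\varsigma$ clipped to $[-1,1]^\nu$, and put $h_j=h(x_j)$. Clipping changes an edge term by at most $h_j+h_k+h_jh_k$. Hence

$$|\mathcal E(\varsigma)-\mathcal E(\bar\varsigma)|\le3\sum_j(h_j+h_j^2).$$

Combining this with (6)–(8) yields

$$\Phi(\mu)\ge2\varepsilon\omega^2\big(\mathcal E(\bar\varsigma)-3\zeta\nu\big)-C\varepsilon^2\nu+\big(1-C\varepsilon^2-6\varepsilon\omega^2C_\zeta\big)\sum_j\psi(x_j).$$

For small $\varepsilon$, the last term is nonnegative. Decreasing $\varepsilon$ further and using (9), we find that

$$\Phi(\mu)\le\min\Phi+2\varepsilon\omega^2\zeta\nu\quad\Longrightarrow\quad\mathcal E^*\le\mathcal E(\bar\varsigma)\le\mathcal E^*+5\zeta\nu.$$

Fixed rational approximations of $\bar x$ and $\omega$ suffice to compute $\mathcal E(\bar\varsigma)$ within $\zeta\nu$. This estimates the maximum cut within $3\zeta\nu=\zeta_0\nu$.

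None of the chosen constants depends on the graph. Finally, the substitution $\theta'=G\theta$ makes the prior standard normal and gives rational features of polynomial size. The theorem follows with $c=2\varepsilon\omega^2\zeta/q$. ∎

### C. Classification of Standard Models

*Corollary 1.* Delta VBI is classified as follows. "Convex" means that $\nabla^2\Phi\succeq\Lambda$ on every instance. "NP-hard" refers to minimization within $cd$.

| Model | Status |
|---|---|
| Binary logistic regression | Convex |
| Poisson regression | Convex |
| Multinomial, $K$ classes and $n$ trials | Convex if $K\le2n$, NP-hard otherwise |
| Logistic regression with $K\ge3$ classes | NP-hard |
| Binary logistic likelihood to the power $\alpha$ | Convex if $\alpha\ge1$, NP-hard if $0<\alpha<1$ |
| Probit regression | NP-hard |
| Binary logistic, diagonal $R$, correlated prior allowed | NP-hard |

*Proof.* The multinomial row follows from Lemma 2 and Theorems 1 and 2. It contains the three logistic rows with unrestricted $R$. The Poisson loss $e^t-zt$ satisfies (5).

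For probit regression, $\ell$ is minus the logarithm of the normal distribution function. Put $\varrho=-\ell'$, so that $\ell''=\varrho(t+\varrho)$. As $t\to\infty$ we have $\ell\to0$ and $\log\varrho\sim-t^2/2$. The function in (5) is therefore asymptotic to $-t^2/4$ and cannot be convex.

For diagonal $R$, the term $\log\det H$ in (3) is replaced by $\sum_j\log H_{jj}$. Take $d=2$, $N=1$, $a_1=(4,4)^T$ and $\Lambda=I$. Along $\mu=ta_1/32$, the second derivative at zero is $1/32+1/4-2/5<0$.

The proof of Theorem 2 applies to this instance with both changes of variables omitted. Indeed, $\sum_j\log H_{jj}$ is monotone, additive over blocks, and nonnegative for $H\succeq I$. The coupling changes each $H_{jj}$ by at most $3\varepsilon^2$. ∎

*Remark.* For the convex cases of (2) with rational data, $\Phi$ can be evaluated to any precision in polynomial time, and $\|\hat\mu\|\le\|\Lambda^{-1}\|\|\nabla\Phi(0)\|$. The ellipsoid method [15] therefore finds an $\epsilon$-minimizer in time polynomial in the input size and $\log(1/\epsilon)$.

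In the hard cases, the exact Gaussian KL objective is still convex [6]. The hardness is created by the Taylor approximation.

The correlated topic model, also mentioned in [1], has a nonconjugate update of the form (2). That update is convex whenever the document has at least half as many words as there are topics.

## IV. The Proposed Algorithm

### A. Sd-REG-LBFGS for Delta VBI

*Assumption 2.* The condition of Theorem 1(a) holds, and the losses have bounded derivatives of orders one to four.

This covers (2) whenever $K\le2n$. For a batch $\xi$ of $m$ independent uniform indices, define $V_\xi$ by replacing $\sum_i$ in $V$ with $(N/m)\sum_{i\in\xi}$. Define $\mathcal L_\xi$ from $V_\xi$ as in (1). We update the mean as in [1], and the precision by Hessian averaging as in [16].

**Algorithm 1.** Choose $\mu_0$, a batch size $m$, a memory size $M\ge1$, an interval length $L$, and step sizes $\eta_k\in(0,1]$. Choose $0<\beta\le\bar\beta$ and $0<\gamma\le0.8\delta$. Set $R_0=\Lambda$ and $B=(\beta+\gamma)I$. For $k=0,1,\dots$:

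1. Draw a fresh batch $\xi_k$ and set
$$\mu_{k+1}=\mu_k-\eta_kB^{-1}\nabla_\mu\mathcal L_{\xi_k}(\mu_k,R_k),\qquad R_{k+1}=(1-\eta_k)R_k+\eta_k\nabla^2V_{\xi_k}(\mu_k).$$
2. After every $L$ iterations, let $s$ be the difference of the last two interval averages of the iterates, with $\mu_0$ as the initial average. If $s\ne0$, perform Steps 3–5.
3. On a fresh batch $\xi'$, let $y$ be the difference of $\nabla_\mu\mathcal L_{\xi'}(\cdot,R_{k+1})$ at these averages. Let $\tau$ be $\gamma+y^Ty/s^Ty$ clipped to $[\beta,\bar\beta]$, with $\tau=\beta$ if $s^Ty\le0$.
4. Store $s$ and $\tilde y=\vartheta y+(1-\vartheta)(\tau+\delta)s-\gamma s$. Here $\vartheta$ is the largest number in $[0,1]$ for which $s^T\tilde y\ge0.2(\tau+\delta)\|s\|^2$.
5. Reset $B=\tau I$. For the latest $M$ stored pairs, or all of them if there are fewer, apply
$$B\leftarrow B+\frac{\tilde y\tilde y^T}{s^T\tilde y}-\frac{Bss^TB}{s^TBs}+\gamma I.$$

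*Remark.* Step 4 is well defined because $\vartheta=0$ is admissible. The cap $\bar\beta$ does not appear in [1]. We add it because a bound on an indefinite Hessian does not bound $y^Ty/s^Ty$. For example, take $y=\operatorname{diag}(1,-1)s$ with $s$ near $(1,1)^T$.

### B. Convergence Result

In this subsection, constants may depend on the instance and on the parameters of the algorithm.

Let $\bar r$ bound the norms of all the Hessians $\nabla^2V_\xi$. Then every $R_k$ and every $H(\mu)$ lies in the convex set $\mathcal R=\{R:\Lambda\preceq R\preceq\bar rI\}$. On $\mathbb R^d\times\mathcal R$, Assumption 2 bounds the second derivatives of $\mathcal L$ and $\mathcal L_\xi$ by a constant $\rho$. It also bounds $\nabla_\mu\mathcal L_\xi-\nabla_\mu\mathcal L$.

*Lemma 3.* At every iteration, $\gamma I\preceq B\preceq CI$.

*Proof.* The BFGS update preserves positive definiteness when $s^T\tilde y>0$, so the added term $\gamma I$ gives the lower bound. Since $\|y\|\le\rho\|s\|$, each of the at most $M$ updates raises $\|B\|$ by at most

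$$\gamma+\frac{\|\tilde y\|^2}{s^T\tilde y}\le\gamma+\frac{5(\rho+\bar\beta+\delta+\gamma)^2}{\beta+\delta}.$$

The starting matrix has norm at most $\bar\beta$. ∎

Hidden convexity gives the nonconvex function $\mathcal L$ an inequality of Polyak–Łojasiewicz type [17].

*Lemma 4.* Put $\Delta=\mathcal L(\mu,R)-\Phi(\hat\mu)$ and $\mathcal G=\|\nabla_\mu\mathcal L(\mu,R)\|^2+\|R-H(\mu)\|_F^2$. On $\mathbb R^d\times\mathcal R$,

$$c\big(\|\mu-\hat\mu\|^2+\|R-\hat H\|_F^2\big)\le\Delta\le C\mathcal G.$$

*Proof.* The eigenvalues $\lambda_j$ of $R^{-1/2}H(\mu)R^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. Hence

$$\mathcal L(\mu,R)-\Phi(\mu)=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)$$

lies between two positive multiples of $\|R-H(\mu)\|_F^2$. Theorem 1 gives

$$c\|\mu-\hat\mu\|^2\le\Phi(\mu)-\Phi(\hat\mu)\le C\|\nabla\Phi(\mu)\|^2.$$

The lower bound follows because $H$ is Lipschitz. The upper bound follows from $\|\nabla\Phi(\mu)-\nabla_\mu\mathcal L(\mu,R)\|\le\rho\|R-H(\mu)\|_F$. ∎

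**Theorem 3.** Under Assumption 2, let $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. For every $\mu_0,m,M,L$, the iterates $(\mu_k,R_k)$ converge almost surely to the global minimizer $(\hat\mu,\hat H)$. If $\eta_k=k_0/(k+k_0)$ with $k_0$ sufficiently large, then

$$\mathbb E\,\mathcal L(\mu_k,R_k)-\min\mathcal L=O(1/k).$$

*Proof.* Let $\mathbb E_k$ denote expectation given the past. The current $B$ is determined by the past, and both sampled quantities in Step 1 are unbiased. The expected first-order change of $\mathcal L$ is therefore

$$-\eta_k\Big[\|\nabla_\mu\mathcal L\|_{B^{-1}}^2+\tfrac12\big\|R_k^{-1/2}(R_k-H(\mu_k))R_k^{-1/2}\big\|_F^2\Big]\le-c\eta_k\mathcal G_k,$$

by Lemma 3. The second-order remainder is at most $C\eta_k^2(1+\mathcal G_k)$. Once $\eta_k$ is small, Lemma 4 gives

$$\mathbb E_k\Delta_{k+1}\le(1-c\eta_k)\Delta_k+C\eta_k^2,\tag{10}$$

with $c,C$ independent of the step sizes.

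By the supermartingale convergence theorem [18], $\Delta_k$ converges and $\sum_k\eta_k\Delta_k<\infty$ almost surely. Its limit must be zero, and Lemma 4 gives convergence of the iterates. If $ck_0\ge2$, taking expectations in (10) and using induction gives $\mathbb E\Delta_k=O(1/k)$. ∎

## V. Application to Bayesian Logistic Regression

We now compare the limit $\hat q=\mathcal N(\hat\mu,\hat H^{-1})$ with the posterior $\pi$, whose mean and covariance are denoted by $\bar\theta$ and $\Sigma$. All constants in this section are absolute. Put

$$w_i=w(a_i^T\mu),\qquad v_i=a_i^TH(\mu)^{-1}a_i,\qquad v(\mu)=\max_iv_i,\qquad p(\mu)=\sum_iw_iv_i.$$

Thus $v$ is the largest fitted variance of a linear predictor, and $p\le\min\{d,N\}$ is the effective dimension.

We use the following facts.

- The first three derivatives of $w$ are bounded in modulus by $Cw$, and $w(t+u)\le e^{|u|}w(t)$.
- For a density proportional to $e^{-\Psi}$ with $\Psi$ smooth and strongly convex, the Brascamp–Lieb inequality [19] states that $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2_{(\nabla^2\Psi)^{-1}}$. The Cramér–Rao inequality states that $\operatorname{Cov}\theta\succeq(\mathbb E\nabla^2\Psi)^{-1}$.
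- A centered log-concave variable $U$ of variance $\sigma^2$ satisfies $\Pr(|U|>t\sigma)\le e^{1-t}$ [20]. Hence $\mathbb E[|U|^je^{3|U|}]\le C\sigma^j$ for $j\le4$ and $\sigma\le1/6$.
- For positive numbers $W_i$ and $H'=\Lambda+\sum_iW_ia_ia_i^T$, the Cauchy–Schwarz inequality gives

$$\Big\|\Lambda y+\sum_if_ia_i\Big\|_{H'^{-1}}^2\le y^T\Lambda y+\sum_i\frac{f_i^2}{W_i}.\tag{11}$$

The mean parametrizes a regular exponential family. Thus for each $\mu$ there is a unique $b(\mu)$ such that $\pi_\mu\propto e^{-V(\theta)+b(\mu)^T\theta}$ has mean $\mu$. The Jacobian of $b$ is $\Sigma_\mu^{-1}$, where $\Sigma_\mu$ is the covariance of $\pi_\mu$, and $b(\bar\theta)=0$.

The formal approximation $b\approx\nabla\Phi$ is the one-loop expansion of physics [21]. The next lemma bounds its error. Combining Brascamp–Lieb with integration by parts follows the one-dimensional analysis of expectation propagation in [22].

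*Lemma 5.* Write $H=H(\mu)$, $v=v(\mu)$ and $p=p(\mu)$. If $v\le c$, then

$$(1-Cv)H^{-1}\preceq\Sigma_\mu\preceq(1+Cv)H^{-1},\qquad\|b(\mu)-\nabla\Phi(\mu)\|_{H^{-1}}\le C\sqrt{pv^3}.$$

*Proof.* Put $U_i=a_i^T(\theta-\mu)$ and $W_i=w(a_i^T\theta)$. For $0<T\le1$, consider the exponential tilt of $e^{-V/T}$ with mean $\mu$. Let $\sigma_T^2$ be the largest variance of the $U_i$ under this measure. It is continuous in $T$ by the implicit function theorem. It tends to zero with $T$, since the covariance is at most $T\Lambda^{-1}$.

Suppose $\sigma_T\le1/6$. Each $U_i$ is centered and log-concave, so $\mathbb Ee^{\pm U_i}\le1+C\sigma_T^2$. The formula for $1/w$ then gives $\mathbb E[1/W_i]\le(1+C\sigma_T^2)/w_i$. Apply Brascamp–Lieb and (11) to the vector $Hy=\Lambda y+\sum_iw_i(a_i^Ty)a_i$. This yields

$$\operatorname{Var}(y^TH\theta)\le y^T\Lambda y+\sum_iw_i^2(a_i^Ty)^2\,\mathbb E[1/W_i]\le(1+C\sigma_T^2)\|y\|_H^2.\tag{12}$$

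Taking $y=H^{-1}a_i$ gives $\sigma_T^2\le Cv<1/36$. By continuity, $\sigma_T$ never reaches $1/6$. Thus (12) holds at $T=1$ with $\sigma_1^2\le Cv$, which proves the upper covariance bound.

From now on $T=1$. Taylor's formula gives $\mathbb EW_i\le(1+Cv)w_i$, and Cramér–Rao gives the lower covariance bound.

Next, put $\Xi=\nabla V(\theta)-H\cdot(\theta-\mu)$. Then $\nabla(y^T\Xi)=\sum_j(W_j-w_j)(a_j^Ty)a_j$. Since $(W_j-w_j)^2/W_j\le w_jU_j^2e^{3|U_j|}$, Brascamp–Lieb and (11) imply

$$\operatorname{Var}(y^T\Xi)\le\sum_j(a_j^Ty)^2\,\mathbb E\frac{(W_j-w_j)^2}{W_j}\le Cv\|y\|_H^2.\tag{13}$$

Take $y=H^{-1}a_i$. Integration by parts gives $\mathbb E\nabla V=b$ and

$$\mathbb E\big[U_i^2\,y^T(\nabla V-b)\big]=2v_i\,\mathbb EU_i=0.$$

Since $y^T(\nabla V-b)=U_i+y^T(\Xi-\mathbb E\Xi)$, it follows from (13) that

$$|\mathbb EU_i^3|=|\operatorname{Cov}(U_i^2,y^T\Xi)|\le Cv_iv.$$

The quantities $|\mathbb EU_i^2-v_i|$ and $\mathbb E[U_i^4e^{|U_i|}]$ obey the same bound. Taylor's formula therefore gives

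$$\mathbb E\,\ell_i'(a_i^T\theta)=\ell_i'(a_i^T\mu)+\tfrac12w'(a_i^T\mu)v_i+f_i,\qquad|f_i|\le Cw_iv_iv.$$

Comparing with the gradient of (3) shows that $b-\nabla\Phi=\sum_if_ia_i$. By (11), its squared $H^{-1}$-norm is at most $Cv^2\sum_iw_iv_i^2\le Cpv^3$. ∎

**Theorem 4.** Consider any logistic dataset and any Gaussian prior. Put $v=v(\hat\mu)$ and $p=p(\hat\mu)$. If $v\le c$ and $pv^3\le1$, then

$$\|\bar\theta-\hat\mu\|_{\hat H}\le C\sqrt{pv^3},\qquad\|\hat H^{1/2}\Sigma\hat H^{1/2}-I\|\le C\big(v+\sqrt p\,v^2\big).$$

Moreover, for every linear map $F$ of rank $k$, the laws $\pi_F,\hat q_F$ of $F\theta$ satisfy

$$\mathrm{KL}(\pi_F\,\|\,\hat q_F)\le C(kv+pv^3).$$

*Proof.* If $\|\mu-\hat\mu\|_{\hat H}\le v^{-1/2}$, then $|a_i^T(\mu-\hat\mu)|\le1$ for all $i$. Hence $H(\mu)\succeq\hat H/e$ and $v(\mu)\le ev$. Lemma 5 gives $\Sigma_\mu^{-1}\succeq\hat H/4$ on this ellipsoid.

Write $\bar\theta=\hat\mu+s_*u$ with $\|u\|_{\hat H}=1$ and $s_*\ge0$. The function $s\mapsto u^Tb(\hat\mu+su)$ is strictly increasing and vanishes at $s_*$. Since $\nabla\Phi(\hat\mu)=0$, its initial value is at least $-C\sqrt{pv^3}$. Its slope is at least $1/4$ on $[0,v^{-1/2}]$. For small $c$ we have $4C\sqrt{pv^3}<v^{-1/2}$, so $s_*\le4C\sqrt{pv^3}$.

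It follows that $|a_i^T(\bar\theta-\hat\mu)|\le C\sqrt p\,v^2\le C\sqrt v$. Thus $H(\bar\theta)$ lies between $(1\pm C\sqrt p\,v^2)\hat H$. Lemma 5 at $\bar\theta$ gives the covariance bound.

Finally, choose coordinates with $\hat H=I$. It suffices to treat an orthogonal projection $F$. The vector

$$\Xi=\nabla\log(\hat q/\pi)=\nabla V-(\theta-\hat\mu)$$

has posterior mean $\hat\mu-\bar\theta$. Each $a_j^T(\theta-\hat\mu)$ has mean $O(\sqrt v)$ and variance $O(v)$, so the calculation in (13) gives $\operatorname{Cov}\Xi\preceq CvI$.

The marginals satisfy $\nabla\log(\hat q_F/\pi_F)=\mathbb E[F\Xi\mid F\theta]$. The Gaussian logarithmic Sobolev inequality [23] and Jensen's inequality now give

$$\mathrm{KL}(\pi_F\|\hat q_F)\le\tfrac12\mathbb E\|\nabla\log(\hat q_F/\pi_F)\|^2\le\tfrac12\mathbb E\|F\Xi\|^2\le C(kv+pv^3).\qquad∎$$

*Remark.* If $\|a_i\|^2=O(d)$ and $\hat H\succeq cNI$, then $v=O(d/N)$. The standardized error of the mean is then $O(d^2/N^{3/2})$, which vanishes for $d\ll N^{3/4}$. This is the order suggested by the expansion in [12], obtained here without its bounds on derivative tensors.

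The bound for the mean is sharp. Give each of the $d$ coordinates $n$ observations with feature $e_j$, of which $s=n/4$ are positive, and let $\Lambda\to0$. In the limit,

$$\hat\mu_j=\log\frac{s-1/2}{n-s-1/2},\qquad\bar\theta_j=\frac{\Gamma'}{\Gamma}(s)-\frac{\Gamma'}{\Gamma}(n-s).$$

Since $(\Gamma'/\Gamma)(s)=\log(s-\frac12)+\frac1{24s^2}+O(s^{-3})$, their difference is asymptotic to $16/(27n^2)$. Here $\hat H\asymp nI$, $v\asymp1/n$ and $p=d$, so $\|\bar\theta-\hat\mu\|_{\hat H}\asymp\sqrt{pv^3}$. On the same data, the posterior mode has standardized error of order $d/\sqrt N$.

## VI. Conclusion

Under Assumption 1, delta VBI either reduces to a convex problem on all data or is NP-hard to approximate. Bayesian logistic regression lies on the convex side with no margin. For this model, stochastic damped and regularized L-BFGS converges to the global solution, and the accuracy of that solution is controlled by its own fitted variances.

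One classification question remains. For vector losses whose curvature $\mathcal C$ is indefinite, the two conditions of Theorem 1 need not be exhaustive. The dichotomy still holds for these losses, but our criterion may not identify the side.
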